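# The weak Ramanujan property of sparse random distance matrices breaks at two thirds of the typical distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massoulié proved that, for small logarithmic $\ell$, the matrix counting self-avoiding paths of length $\ell$ in the sparse two-community block model is *weakly Ramanujan*: its non-informative eigenvalues are at most $n^{\epsilon}$ times the square root of its spectral radius. He suggested that the same should hold for the 0/1 matrix of pairs at distance $\ell$. This was later confirmed for $\ell\sim\kappa\log_\alpha n$ with $\kappa<1/4$, where $\alpha>1$ is the mean degree.

We settle the question for all $\kappa\in(0,1)$ in the symmetric two-community model, Erdős–Rényi graphs included. In this range the distance matrix is weakly Ramanujan if and only if $\kappa\le 2/3$. New outliers leave the bulk at $\kappa=2/3,\,4/5,\,6/7,\dots$, even when there are no communities. We find the sign and order of every eigenvalue that exceeds the Ramanujan scale by a power of $n$. Barring ties between exponents, we also find its exact asymptotics and its eigenvector, which is given by an orthogonal polynomial in the martingale limits of a branching process.

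The main tool is a Poisson approximation for path counts that holds in operator norm, with an error of the Ramanujan order up to logarithms.

## 1 Introduction

### 1.1 Background

The leading eigenvectors of the adjacency matrix of a sparse random graph are localized at nodes of large degree, which makes them useless for finding communities. Decelle et al. [7] nevertheless predicted that two communities can be detected down to an explicit threshold. Impossibility below it was proved in [12], and feasibility above it in [11, 13]. An approach through the non-backtracking matrix followed in [5].

The proof of Massoulié [11] uses the matrix $B^{(\ell)}$ that counts self-avoiding paths of length $\ell\sim\kappa\log_\alpha n$. Here $\alpha$ is the mean degree, so $\log_\alpha n$ is the typical distance in the giant component. For $\kappa<1/4$, he showed that all but two eigenvalues of $B^{(\ell)}$ are at most $n^\epsilon\alpha^{\ell/2}$ in modulus. He closed by asking how widely this kind of regularization applies, and proposed the indicator matrix of distance $\ell$ as the next case.

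Abbe, Boix-Adserà, Ralli and Sandon [1] proved the property for that matrix, and for the $\ell$-th power of the graph, when $\kappa<1/4$. They also replaced $n^\epsilon$ by a power of $\log n$. Stephan and Massoulié [14] treated any fixed number of communities when $\kappa<1/12$. Alon–Boppana bounds for graph powers appear in [1, 2].

These proofs compare distances with path counts, in a regime where each neighborhood contains at most one cycle. They leave open whether the restriction on $\kappa$ is only technical. We show that it can be relaxed to $\kappa\le2/3$, and that beyond this point distances and path counts have different spectra.

### 1.2 Main results

Fix $a,b>0$, put $\alpha=(a+b)/2$ and $\beta=(a-b)/2$, and assume $\alpha>1$. The nodes $1,\dots,n$ carry independent uniform spins $\sigma_i=\pm1$. Given the spins, the graph $\mathcal G$ contains each edge $ij$ independently with probability $(\alpha+\beta\sigma_i\sigma_j)/n$. The case $\beta=0$ is the Erdős–Rényi graph. In this section we assume
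$$\ell\sim\kappa\log_\alpha n,\qquad 0<\kappa<1. \tag{1}$$
With $d(i,j)$ the graph distance, the matrices of interest are
$$\hat B^{(\ell)}_{ij}=\mathbf 1\{d(i,j)=\ell\},\qquad P^{(\ell)}_{ij}=\mathbf 1\{1\le d(i,j)\le\ell\}.$$

Eigenvalues are numbered by decreasing modulus. Let $r_0=2$ if $\beta^2>\alpha$, and $r_0=1$ otherwise. A symmetric matrix built from $\mathcal G$ is *weakly Ramanujan* if for every $\epsilon>0$, with high probability (whp),
$$|\lambda_{r_0+1}|\le n^\epsilon|\lambda_1|^{1/2}.$$
The notation $\tilde O$ hides a fixed power of $\log n$. Bounds on random quantities are meant whp, and their limits in probability.

**Theorem 1.1.** *Under (1), each of $\hat B^{(\ell)}$ and $P^{(\ell)}$ is weakly Ramanujan if and only if $\kappa\le2/3$. If $\kappa<2/3$, then $|\lambda_{r_0+1}|=\tilde O(\alpha^{\ell/2})$. If $\kappa>2/3$, there is $\epsilon>0$ such that $|\lambda_{r_0+1}|\ge n^{\epsilon}|\lambda_1|^{1/2}$ whp.*

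We can describe all the eigenvalues responsible for this failure. Call a pair of integers $p,q\ge0$ *admissible* if $p+q\ge1$, with the further requirement $q=0$ when $\beta^2\le\alpha$. When $\beta^2>\alpha$, let $\eta=\log|\beta|/\log\alpha\in(1/2,1)$. For admissible pairs set
$$\nu_{pq}=n\Big(\frac{\alpha^\ell}{n}\Big)^p\Big(\frac{\beta^\ell}{n}\Big)^q,\qquad \gamma_{pq}=1-p(1-\kappa)-q(1-\kappa\eta),$$
$$\hat c_{pq}=\frac{(-1)^{p+q-1}}{p!\,q!}\cdot\frac{\alpha^p\beta^q-1}{(\alpha-1)^p(\beta-1)^q}\neq0 .$$
Thus $|\nu_{pq}|=n^{\gamma_{pq}+o(1)}$. Let $\mathcal I$ be the finite set of admissible pairs with $\gamma_{pq}>\kappa/2$.

Consider the branching process whose root has a uniform spin $\sigma_o$, and in which each node has $\mathrm{Poi}(a/2)$ children of its own spin and $\mathrm{Poi}(b/2)$ of the opposite spin. Let $S_t$ be the size of generation $t$, and $D_t$ the sum of its spins. Put $W=\lim\alpha^{-t}S_t$. Put $X=\lim\beta^{-t}D_t$ if $\beta^2>\alpha$, and $X=0$ otherwise. Section 2 defines vectors $\phi,\psi\in\mathbb R^n$ whose entries have empirical joint law converging to that of $(W,X)$.

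Let $Q_{pq}(W,X)$ be $W^pX^q$ minus its $L^2$-projection onto the span of the monomials of admissible pairs with larger exponent $\gamma$. Let $h_{pq}=\mathbf E\,Q_{pq}(W,X)^2$.

**Theorem 1.2.** *Under (1), the following hold whp for $\hat B^{(\ell)}$.*

*(i) The $|\mathcal I|$ leading eigenvalues can be labelled $\lambda_{pq}$, $(p,q)\in\mathcal I$, so that each ratio $\lambda_{pq}/(\hat c_{pq}\nu_{pq})$ lies between two positive constants.*

*(ii) If no other pair in $\mathcal I$ has exponent $\gamma_{pq}$, this ratio tends to $h_{pq}>0$. The corresponding unit eigenvector is within $o(1)$, in Euclidean norm, of $\pm\big(Q_{pq}(\phi_i,\psi_i)/\sqrt{nh_{pq}}\big)_{i\le n}$.*

*(iii) The largest modulus of the remaining eigenvalues is between $(1-o(1))\alpha^{\ell/2}$ and $n^{o(1)}\alpha^{\ell/2}$. It is $\tilde O(\alpha^{\ell/2})$ if no admissible pair has exponent exactly $\kappa/2$.*

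For an Erdős–Rényi graph there are therefore exactly $\lceil\kappa/(2-2\kappa)\rceil$ outliers, and they alternate in sign. The $p$-th is present when $\kappa>(2p-2)/(2p-1)$. For $2/3<\kappa<1$,
$$\lambda_2(\hat B^{(\ell)})\sim-\frac{\alpha+1}{2(\alpha-1)}\Big(\mathbf EW^4-\frac{(\mathbf EW^3)^2}{\mathbf EW^2}\Big)\frac{\alpha^{2\ell}}{n}.$$
A count of outliers can thus report arbitrarily many communities in a graph that has none.

When communities are present, a spurious outlier eventually overtakes the informative one. Let $x$ be a unit eigenvector for $\lambda_2(\hat B^{(\ell)})$. As in [11], set $\hat\sigma_i=+1$ if $\sqrt n\,x_i\ge t$ and $\hat\sigma_i=-1$ otherwise, and call $n^{-1}\sum_i\sigma_i\hat\sigma_i$ the overlap.

**Corollary 1.3.** *Assume (1) and $\beta^2>\alpha$, and let $\kappa_*=1/(2-\eta)\in(2/3,1)$. If $\kappa<\kappa_*$, then for some $t$ the modulus of the overlap tends to a positive constant. If $\kappa>\kappa_*$, the overlap tends to $0$ for every $t$ outside a countable set.*

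Finally, we determine which modifications of the two matrices keep the property.

**Theorem 1.4.** *Assume (1).*

*(i) Fix $d\ge1$ and $f:\mathbb N\to\mathbb R$ with $f(x)=x$ for $0\le x\le d$ and $f(d+1)\ne d+1$. The matrix with entries $f(B^{(\ell)}_{ij})$ is weakly Ramanujan if and only if $\kappa\le 2d/(2d+1)$. The matrix $B^{(\ell)}$ itself is weakly Ramanujan for every $\kappa\in(0,1)$.*

*(ii) Fix a real polynomial $g(z)=\sum_m g_mz^m$ with $g(1/\alpha)\ne0$, and with $g(1/\beta)\neq0$ if $\beta^2>\alpha$. Then $\sum_mg_m\hat B^{(\ell-m)}$ is weakly Ramanujan if and only if $g(\alpha^{-p}\beta^{-q})=0$ for all $(p,q)\in\mathcal I$ with $p+q\ge2$. For each $\kappa$, some such $g$ meets this condition. The condition fails for $\kappa>2/3$ if all $g_m\ge0$, and for $\kappa>2d/(2d+1)$ if $\deg g<d$.*

### 1.3 Paper organization

Section 2 states the Poisson approximation, derives the results above from it, and reduces it to three estimates. Section 3 proves two of them, including the trace bound on which the argument rests. Section 4 proves the third and identifies the limit law of $(\phi,\psi)$. Section 5 lists open questions. A counting lemma and a piece of linear algebra are proved in the appendices.

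## 2 Proof structure

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $x'$ for the transpose, and $\circ$ for the entrywise product. Let $A$ be the adjacency matrix and $e$ the all-ones vector, and put
$$\bar A=(\alpha ee'+\beta\sigma\sigma')/n,\qquad Y=A-\bar A .$$

A *path* is a sequence of distinct nodes, not necessarily adjacent in $\mathcal G$. We also view it as a graph. For a path $\pi$, let $A_\pi$ and $Y_\pi$ be the products of the entries of $A$ and $Y$ along its edges. Summing these over paths of length $m$ from $i$ to $j$ gives $B^{(m)}_{ij}$ and $\Delta^{(m)}_{ij}$ respectively. In particular $B^{(0)}=\Delta^{(0)}=I$. Define
$$\phi=\sum_{r=0}^\ell\alpha^{-r}\Delta^{(r)}e,\qquad \psi=\sum_{r=0}^\ell\beta^{-r}\Delta^{(r)}\sigma,$$
except that $\psi=0$ when $\beta^2\le\alpha$.

For a deterministic set of lengths $L\subseteq\{1,\dots,\ell\}$, let
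$$N=\sum_{m\in L}B^{(m)},\qquad \Delta=\sum_{m\in L}\Delta^{(m)},\qquad \Lambda=\frac1n\sum_{m\in L}\big(\alpha^m\phi\phi'+\beta^m\psi\psi'\big).$$
Let $(N)_k$ be the matrix of falling factorials $N_{ij}(N_{ij}-1)\cdots(N_{ij}-k+1)$, with $(N)_0=ee'$. For the next result, (1) can be weakened to
$$1\le\ell\le(1-\delta)\log_\alpha n\quad\text{for a fixed }\delta\in(0,1). \tag{2}$$

**Theorem 2.1.** *Under (2), there is a constant $K$ such that $\max_{ij}N_{ij}\le K$ whp. Moreover, for each fixed $k\ge1$,*
$$\big\|(N)_k-\Lambda^{\circ k}\big\|=\tilde O(\alpha^{\ell/2}).$$

The $k$-th factorial moment of $\mathrm{Poi}(\lambda)$ is $\lambda^k$. So the theorem says that, in operator norm, $N$ behaves like a matrix of Poisson variables with means $\Lambda_{ij}$.

For a single pair of nodes this picture is well known. It underlies the limit laws for distances in [8, 9], which involve a product of two martingale limits. Here we need it for the whole matrix, with an error polynomially smaller than the main terms.

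**Theorem 2.2.** *Assume (1). The variables $W,X$ have moments of all orders, and the monomials $W^pX^q$ of admissible pairs are linearly independent in $L^2$. If $F$ is a polynomial or a bounded Lipschitz function, then*
$$\frac1n\sum_iF(\sigma_i,\phi_i,\psi_i)\to\mathbf E\,F(\sigma_o,W,X).$$

Let $v_{pq}$ be the vector with entries $\phi_i^p\psi_i^q/\sqrt n$. Enlarge $K$ so that $p+q\le K$ on $\mathcal I$. Say that a symmetric matrix $M$ *has coefficients* $(c_{pq})$ if these are constants and
$$\Big\|M-\sum_{p+q\le K}c_{pq}\,\nu_{pq}\,v_{pq}v_{pq}'\Big\|=\tilde O(\alpha^{\ell/2}), \tag{3}$$
where the sum is over admissible pairs.

**Proposition 2.3.** *Assume (1), and let $M$ have coefficients $(c_{pq})$. Let $\mathcal J=\{(p,q)\in\mathcal I:c_{pq}\ne0\}$. Then parts (i) and (ii) of Theorem 1.2, and the upper bounds in part (iii), hold for $M$ with $c_{pq}$ and $\mathcal J$ in place of $\hat c_{pq}$ and $\mathcal I$. Here $Q_{pq}$ is defined using only pairs in $\mathcal J$.*

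This follows from Theorem 2.2 by linear algebra, as shown in Appendix B. Orthogonal polynomials arise in the same way in the flat limit of kernel matrices [4].

**Proof of Theorems 1.1, 1.2 and 1.4.** Let $f(0)=0$, and let $f_k$ be the $k$-th forward difference of $f$ at $0$. Newton's formula gives $f(x)=\sum_{k=1}^Kf_k\,(x)_k/k!$ for integers $0\le x\le K$. So Theorem 2.1 yields, with $f$ applied entrywise,
$$\Big\|f(N)-\sum_{k=1}^K\frac{f_k}{k!}\Lambda^{\circ k}\Big\|=\tilde O(\alpha^{\ell/2}). \tag{4}$$
Also, if $\Lambda=x\phi\phi'+y\psi\psi'$, then
$$\frac{\Lambda^{\circ k}}{k!}=n\sum_{p+q=k}\frac{x^py^q}{p!\,q!}\,v_{pq}v_{pq}' .$$
Taking $L=\{\ell\}$ shows that $f(B^{(\ell)})$ has coefficients $f_{p+q}/(p!\,q!)$.

Next fix $m\geq0$, and take $L=\{1,\dots,\ell-m\}$ and $f(x)=\mathbf 1\{x\ge1\}$. Then $f(N)=P^{(\ell-m)}$ and $f_k=(-1)^{k-1}$. Moreover
$$x=\frac{\alpha^{1-m}}{\alpha-1}\cdot\frac{\alpha^\ell}{n}+O(1/n),$$
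and when $\beta^2>\alpha$ the same holds for $y$, with $\beta$ in place of $\alpha$. The $O(1/n)$ terms change $nx^py^q$ by $O(1)$, and $|v_{pq}|=O(1)$. Hence $P^{(\ell-m)}$ has the nonzero coefficients
$$\frac{(-1)^{p+q-1}}{p!\,q!}\cdot\frac{(\alpha^p\beta^q)^{1-m}}{(\alpha-1)^p(\beta-1)^q}.$$
Since $\hat B^{(\ell-m)}=P^{(\ell-m)}-P^{(\ell-m-1)}$, the matrix $\sum_mg_m\hat B^{(\ell-m)}$ has coefficients $\hat c_{pq}\,g(\alpha^{-p}\beta^{-q})$.

With $g=1$, Proposition 2.3 gives all of Theorem 1.2 except the lower bound in (iii). For that bound, the entries of $\hat B^{(\ell)}$ are $0$ or $1$, so (3) and $\mathbf EW=1$ give
$$\sum_i\lambda_i^2=e'\hat B^{(\ell)}e\sim n\alpha^\ell .$$
The $|\mathcal I|$ outliers contribute $O(\alpha^{2\ell})=o(n\alpha^\ell)$ to this sum, and the bound follows.

Now let $M$ have coefficients with $c_{10}\ne0$, and with $c_{01}\ne0$ if $\beta^2>\alpha$. The $r_0$ admissible pairs with $p+q=1$ always belong to $\mathcal I$, and $|\lambda_1(M)|=\Theta(\alpha^\ell)$. By Proposition 2.3, $M$ is weakly Ramanujan if and only if $c_{pq}=0$ for all $(p,q)\in\mathcal I$ with $p+q\ge2$. Otherwise the property fails by a power of $n$.

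Among the pairs with $p+q\ge d+1$, the largest exponent is $\gamma_{d+1,0}$, and
$$\gamma_{d+1,0}>\kappa/2\iff\kappa>2d/(2d+1). \tag{5}$$
The case $d=1$ proves Theorem 1.1.

In Theorem 1.4(i) we have $f_1=1$, $f_2=\dots=f_d=0$ and $f_{d+1}\ne0$, so (5) gives the threshold. For $B^{(\ell)}$ itself, $f_k=0$ for all $k\ge2$.

The criterion in Theorem 1.4(ii) is the one just obtained. It is met by $g(z)=\prod(1-\alpha^p\beta^qz)$, with the product over $(p,q)\in\mathcal I$, $p+q\ge2$. This $g$ satisfies the non-vanishing assumptions because $|\alpha^p\beta^q|>\alpha$ for these pairs. A nonzero polynomial with nonnegative coefficients cannot vanish at $\alpha^{-2}$. A nonzero polynomial of degree less than $d$ cannot vanish at all of $\alpha^{-2},\dots,\alpha^{-d-1}$. With (5), this proves the last two claims. ∎

**Proof of Corollary 1.3.** The second largest exponent is $\max(\gamma_{01},\gamma_{20})=\max(\kappa\eta,2\kappa-1)$. For $\kappa\ne\kappa_*$ it is attained by a single pair. Let $Q$ and $h$ be the polynomial and the constant of that pair.

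By Theorems 1.2(ii) and 2.2, the empirical law of $(\sigma_i,\pm\sqrt n\,x_i)$ converges to the law of $(\sigma_o,Q(W,X)/\sqrt h)$ for a suitable choice of sign. So for $t$ outside a countable set, the overlap equals
$$2\,\mathbf E\big[\sigma_o\mathbf 1\{\pm Q(W,X)\ge t\sqrt h\}\big]+o(1).$$
Flipping all spins shows that $(\sigma_o,W,X)$ and $(-\sigma_o,W,-X)$ have the same law.

If $\kappa>\kappa_*$, then $Q$ depends on $W$ only, and the expectation vanishes.

If $\kappa<\kappa_*$, then $Q=X$. The overlap is then $\pm r(t)+o(1)$, where $r(t)=2\mathbf E[\sigma_o\mathbf 1\{X\ge t\sqrt h\}]$. As in [11], $\int_0^\infty r(t)\,dt=\mathbf E[\sigma_oX]/\sqrt h=1/\sqrt h$. So $r(t)>0$ for uncountably many $t$. ∎

The proof of Theorem 2.1 is modelled on the Stein–Chen identity $\mathbf E[\xi f(\xi-1)]=\lambda\,\mathbf Ef(\xi)$ for $\xi\sim\mathrm{Poi}(\lambda)$, see [6]. Define the symmetric matrix
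$$Z^{(k)}_{ij}=\sum Y_{\pi_0}A_{\pi_1}\cdots A_{\pi_k},$$
where the sum is over ordered tuples of *pairwise distinct* paths from $i$ to $j$ with lengths in $L$. The paths may overlap in any way. We need three estimates, each valid under (2).

**Proposition 2.4.** *There is $K=K(\delta)$ such that whp no two nodes are joined in $\mathcal G$ by more than $K$ paths of length at most $\ell$.*

**Proposition 2.5.** *For each fixed $k\ge0$, $\|Z^{(k)}\|=\tilde O(\alpha^{\ell/2})$.*

**Proposition 2.6.** *$\|N-\Delta-\Lambda\|_F=\tilde O(\alpha^{\ell/2})$, and all entries of $\phi$ and $\psi$ are $\tilde O(1)$.*

**Proof of Theorem 2.1.** The first claim is Proposition 2.4. The $(i,j)$ entry of $(N)_k\circ\Delta$ is the sum defining $Z^{(k)}_{ij}$, plus the terms in which $\pi_0$ equals one of $\pi_1,\dots,\pi_k$. If $A_\pi=1$, then $Y_\pi=1-O(\ell/n)$. Since the entries of $N$ are bounded,
$$(N)_k\circ\Delta=Z^{(k)}+k\,(N)_k+E_k,\qquad\|E_k\|_F=O(\ell).$$
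Combining this with $(N)_{k+1}=(N)_k\circ N-k(N)_k$ gives
$$(N)_{k+1}-\Lambda\circ(N)_k=(N)_k\circ(N-\Delta-\Lambda)+Z^{(k)}+E_k .$$
Entrywise multiplication by a matrix with bounded entries increases the Frobenius norm by at most a constant factor. So the right side has operator norm $\tilde O(\alpha^{\ell/2})$.

For any matrix $M$ we have $(\phi\phi')\circ M=\operatorname{diag}(\phi)\,M\operatorname{diag}(\phi)$, and likewise for $\psi$. Hence
$$\|\Lambda\circ M\|\le\tilde O(\alpha^\ell/n)\,\|M\|\le\|M\|.$$
Apply this to $M=(N)_k-\Lambda^{\circ k}$, which is zero for $k=0$. The theorem follows by induction on $k$. ∎

## 3 Unions of paths and spectral radius bounds

In this section we assume (2), and all paths have length at most $\ell$.

### 3.1 Preliminaries

For a graph $J$ on a subset of the nodes, define
$$w(J)=\mathbf E\prod_{uv\in E(J)}\bar A_{uv}=\mathbf P(J\subseteq\mathcal G),\qquad \Psi(J)=|E(J)|+\ell\big(|V(J)|-|E(J)|\big).$$
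A single node has $\Psi=\ell$. Counting nodes and edges shows that
$$\Psi(J\cup J')-\Psi(J)=\Psi(J')-\Psi(J\cap J'). \tag{6}$$

If $J$ is connected, its *excess* $z(J)=|E(J)|-|V(J)|+1$ is the dimension of its cycle space over $\mathbb F_2$, and $\Psi(J)=\ell+|E(J)|-\ell z(J)$. Two paths with the same ends differ by an element of the cycle space. So at most $2^{z(J)}$ paths in $J$ have given ends.

Let a path $\pi$ start in $J$ and have $x$ edges outside $J$. Each of its nodes outside $J$ is entered by one of these $x$ edges, so
$$\Psi(J\cup\pi)\le\Psi(J)+x. \tag{7}$$
If $\pi$ also ends in $J$ and $x\ge1$, then the last of these edges enters a node of $J$. In that case $\pi$ adds at most $x-1$ nodes, and
$$\Psi(J\cup\pi)\le\Psi(J)+x-\ell. \tag{8}$$
In particular, *adding a path with both ends in $J$ never increases $\Psi$*.

We use the following **moment rule**. Take a product of factors $A_\pi$ and $Y_\pi$, and let $U$ be the union of its paths. Its conditional expectation given $\sigma$ has modulus at most $\prod_{uv\in E(U)}\bar A_{uv}$. This expectation vanishes if some edge occurs exactly once, and does so in a factor $Y_\pi$. Both claims hold because edges are independent given $\sigma$, with $|Y_{uv}|\le1$, $\mathbf E[Y_{uv}\mid\sigma]=0$ and $\mathbf E[Y_{uv}^2\mid\sigma]\le\bar A_{uv}$.

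Call a sequence of paths *linked* if each path after the first shares a node with an earlier one. Paths of length $0$ are allowed. Put $R_n=\delta\log n/(30\log\log n)$.

**Lemma 3.1.** *For $n$ large, let $R\le R_n$, $s\in\mathbb R$ and $z_0\in\mathbb N$. The sum of $w(U)$ over linked sequences of $R$ paths whose union $U$ satisfies $\Psi(U)\le\ell+s$ and $z(U)\ge z_0$ is at most*
$$2(\log n)^{10R}\,n^{1-\delta z_0/2}\,\alpha^s .$$

The proof is in Appendix A. The bound is always at most $n^2\alpha^s$, and it is $\tilde O(n\alpha^s)$ for bounded $R$. The condition on $\Psi$ holds in particular when $|E(U)|\le s$.

**Proof of Proposition 2.4.** Let $z_0=\lceil4/\delta\rceil$ and $K=2^{z_0}$. If more than $K$ paths of $\mathcal G$ join $i$ to $j$, their union has excess at least $z_0$.

Select these paths one at a time, each containing an edge not yet covered. Each one after the first raises the excess. So some $z_0+1$ of them, with repetitions allowed, have a union $U$ with $z(U)\ge z_0$. Starting from the two isolated nodes $i,j$ and using (8) gives $\Psi(U)\le2\ell$.

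By Lemma 3.1, such a configuration exists with probability $\tilde O(n^{-1}\alpha^\ell)=o(1)$. ∎

### 3.2 An inequality for bundles

A *bundle* is a tuple $(\pi_0,\dots,\pi_k)$ of distinct paths from $i$ to $j$, where $i\ne j$. Let $H$ be their union. Let $F$ be the set of edges of $\pi_0$ that lie on none of $\pi_1,\dots,\pi_k$. These are the edges at which the product $Y_{\pi_0}A_{\pi_1}\cdots A_{\pi_k}$ is centered.

The set $F$ may be small or even empty. The first lemma shows that such bundles are correspondingly rare.

**Lemma 3.2.** *$\Psi(H)\le\ell+|F|$.*

*Proof.* By (8), the union of $\{i,j\}$ with $\pi_1,\dots,\pi_k$ has $\Psi\le2\ell$. If $F\ne\emptyset$, adding $\pi_0$ and applying (8) once more proves the claim.

Suppose $F=\emptyset$. After renumbering, let $\pi_1,\dots,\pi_m$ be a minimal subfamily covering the edges of $\pi_0$. Let $H'$ be its union and $z=z(H')$. By (8), $\Psi(H)\le\Psi(H')$. It therefore suffices to prove $|E(H')|\le\ell z$.

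Identify paths with their edge vectors over $\mathbb F_2$. By minimality, each $\pi_r$ with $1\le r\le m$ contains an edge $\varepsilon_r$ of $\pi_0$ that lies on no other member of the subfamily. So $\pi_1,\dots,\pi_m$ are linearly independent. The vectors $\pi_1+\pi_r$, $2\le r\le m$, are then independent elements of the cycle space, which gives $z\ge m-1$.

The $m$ vectors $\pi_0+\pi_r$ also belong to the cycle space. If they are independent, then $z\ge m$, and $|E(H')|\le m\ell\le \ell z$.

Otherwise $\sum_{r\in T}(\pi_0+\pi_r)=0$ for some nonempty set $T$. Independence of the $\pi_r$ forces $|T|$ to be odd, so $\pi_0=\sum_{r\in T}\pi_r$. Evaluating at the edges $\varepsilon_r$ gives $T=\{1,\dots,m\}$. Thus $m$ is odd, and $m\geq3$ because $\pi_0\ne\pi_1$. Every edge of $H'$ lies on an even number of the paths $\pi_0,\dots,\pi_m$, hence on at least two. Therefore
$$|E(H')|\le(m+1)\ell/2\le(m-1)\ell\le\ell z.\qquad∎$$

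**Lemma 3.3.** *Let $O^-$ and $O^+$ be subgraphs of $H$ containing $i$ and $j$ respectively. Suppose that every edge of $F$ belongs to at least one of them. Then*
$$\big[\Psi(H)-\Psi(O^-)\big]+\big[\Psi(H)-\Psi(O^+)\big]\le\ell .$$

*Proof.* By (8), any subgraph $J$ of $H$ containing both $i$ and $j$ satisfies $\Psi(H)\le\Psi(J)$.

Suppose first that $O^-$ and $O^+$ share a node $u$. Choose a path of the bundle through $u$. Split it into a part $\pi^-$ from $i$ to $u$ and a part $\pi^+$ from $u$ to $j$, of lengths $\ell^-$ and $\ell^+$. By (7),
$$\Psi(H)\le\Psi(O^-\cup\pi^+)\le\Psi(O^-)+\ell^+,\qquad \Psi(H)\le\Psi(O^+\cup\pi^-)\le\Psi(O^+)+\ell^- .$$
Adding these proves the claim, since $\ell^-+\ell^+\le\ell$.

Suppose now that they share no node, and let $O=O^-\cup O^+$. The nodes $i$ and $j$ lie in different components of $O$, so $\pi_0$ has at least one edge outside $O$. It has at most $\ell-|F|$ such edges. By (8),
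$$\Psi(H)\le\Psi(O\cup\pi_0)\le\Psi(O^-)+\Psi(O^+)-|F| .$$
Adding the inequality of Lemma 3.2 completes the proof. ∎

The shared node in the first case plays the part of the vertex separator in norm bounds for graph matrices [3].

### 3.3 Proof of Proposition 2.5

Let $h=\lfloor R_n/(2k+2)\rfloor$. Expand $\mathbf E\operatorname{tr}(Z^{(k)})^{2h}$ as a sum over nodes $i_0,i_1,\dots,i_{2h}=i_0$ and over bundles from $i_{t-1}$ to $i_t$, for $1\le t\le2h$. Write $H_t$ and $F_t$ for the graph and the edge set attached to the $t$-th bundle, and let $U=\bigcup_tH_t$.

The $2h(k+1)$ paths form a linked sequence. By the moment rule, each term has modulus at most $w(U)$. It vanishes unless, for every $t$, each edge of $F_t$ lies in some $H_{t'}$ with $t'\ne t$.

Consider a non-vanishing term, and set
$$O_t^-=H_t\cap\Big(\{i_0\}\cup\bigcup_{t'<t}H_{t'}\Big),\qquad O_t^+=H_t\cap\Big(\{i_{2h}\}\cup\bigcup_{t'>t}H_{t'}\Big).$$
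These subgraphs satisfy the assumptions of Lemma 3.3. Build $U$ from a single node by adding the $H_t$, once in increasing order and once in decreasing order. By (6),
$$\Psi(U)-\ell=\sum_t\big[\Psi(H_t)-\Psi(O^-_t)\big]=\sum_t\big[\Psi(H_t)-\Psi(O^+_t)\big].$$
Averaging the two sums and applying Lemma 3.3 gives $\Psi(U)\le\ell+h\ell$.

Lemma 3.1 now yields $\mathbf E\operatorname{tr}(Z^{(k)})^{2h}\le n^2\alpha^{h\ell}$. By Markov's inequality, with probability at least $1-1/n$,
$$\|Z^{(k)}\|\le n^{3/(2h)}\alpha^{\ell/2}.$$
Our choice of $h$ makes $n^{3/(2h)}$ at most a fixed power of $\log n$. ∎

## 4 Local analysis: the intensity matrix

### 4.1 Proof of Proposition 2.6

Here $x,y$ range over the two vectors $e,\sigma$. Write $\mu_e=\alpha$, $\mu_\sigma=\beta$, $\chi_e=\phi$ and $\chi_\sigma=\psi$, so that $\bar A=n^{-1}\sum_x\mu_xxx'$. All estimates hold simultaneously for indices $m,r,t\le\ell$. We repeatedly use $\alpha^\ell\le n$.

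We start from the expansion of [11]. Along a path of length $m$, substitute $A=Y+\bar A$ one edge at a time, stopping at the first factor $\bar A$. Summing over paths gives
$$B^{(m)}=\Delta^{(m)}+\frac1n\sum_{r=0}^{m-1}\sum_y\mu_y\,(\Delta^{(r)}y)\,(B^{(m-1-r)}y)'-\Gamma^{(m)}. \tag{9}$$
The correction $\Gamma^{(m)}_{ij}$ is the sum of $Y_\pi\bar A_{uv}A_{\pi'}$ over nodes $u,v$ and over paths $\pi$ from $i$ to $u$ and $\pi'$ from $v$ to $j$ that share a node and have total length $m-1$.

**Lemma 4.1.** *Under (2),*
$$\|\Gamma^{(m)}\|_F=\tilde O(\alpha^{m/2}), \tag{10}$$
$$\max_i|(\Delta^{(r)}x)_i|=\tilde O(\alpha^{r/2}), \tag{11}$$
$$y'B^{(t)}x=n\mu_x^t\,\mathbf 1\{x=y\}+\tilde O(\sqrt n\,\alpha^t). \tag{12}$$

*Proof.* Each term of $\|\Gamma^{(m)}\|_F^2$ involves two entries of $\bar A$ and a linked sequence of four paths with at most $2m$ edges in all. The moment rule and Lemma 3.1 give
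$$\mathbf E\|\Gamma^{(m)}\|_F^2=\tilde O(n^{-2}\cdot n\alpha^{2m})=\tilde O(\alpha^m).$$

For (12), write $y'B^{(t)}x=\sum_\pi T_\pi$, where $T_\pi=y_uA_\pi x_v$ for a path $\pi$ of length $t$ from $u$ to $v$. There are $n^{t+1}(1-O(\ell^2/n))$ terms, and each has mean $(\mu_x/n)^t\mathbf 1\{x=y\}$. Terms on node-disjoint paths are independent. For the other pairs, the two means are equal, so
$$\operatorname{Cov}(T_\pi,T_{\pi'})\le\mathbf E\,T_\pi T_{\pi'}\le w(\pi\cup\pi').$$
By Lemma 3.1 the variance is $\tilde O(n\alpha^{2t})$. Markov's inequality and a union bound over $O(\log n)$ indices now give (10) and (12).

For (11), let $h=\lfloor R_n/2\rfloor$. A non-vanishing term of $\mathbf E\sum_i(\Delta^{(r)}x)_i^{2h}$ involves $2h$ paths that start at a common node and cover each edge of their union at least twice. That union has at most $hr$ edges. So the expectation is at most $n^2\alpha^{hr}$, and we conclude as in Section 3.3. ∎

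Estimate (11) shows that the entries of $\phi$ and $\psi$ are $\tilde O(1)$. It also gives
$$\Big|\sum_{r=0}^t\mu_x^{t-r}\Delta^{(r)}x-\mu_x^t\chi_x\Big|=\tilde O(\sqrt n\,\alpha^{t/2}). \tag{13}$$
Indeed, if $\mu_x^2>\alpha$, the difference consists of terms with $r>t$. If $\mu_x^2\le\alpha$, then $\chi_x=0$ and it consists of terms with $r\le t$. In both cases $|\mu_x|^{t-r}\alpha^{r/2}\le\alpha^{t/2}$.

Apply (9) with $m=t$ to the vector $x$, and insert (12). The main terms form the sum in (13). Each error from (12) contributes
$$\tilde O\big(n^{-1}\cdot\sqrt n\,\alpha^{r/2}\cdot\sqrt n\,\alpha^{t-r}\big)=\tilde O(\alpha^t)=\tilde O(\sqrt n\,\alpha^{t/2}).$$
By (10), $\Gamma^{(t)}x$ obeys the same bound. Hence
$$|B^{(t)}x-\mu_x^t\chi_x|=\tilde O(\sqrt n\,\alpha^{t/2}). \tag{14}$$

Return to (9), and replace $B^{(m-1-r)}y$ by $\mu_y^{m-1-r}\chi_y$. By (11) and (14), this costs $\tilde O(\alpha^{m/2})$ in Frobenius norm. The double sum becomes
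$$\frac1n\sum_y\Big(\sum_{r=0}^{m-1}\mu_y^{m-r}\Delta^{(r)}y\Big)\chi_y' .$$
By (11) and (13), the vector in parentheses is within $\tilde O(\sqrt n\,\alpha^{m/2})$ of $\mu_y^m\chi_y$. Since $|\chi_y|=\tilde O(\sqrt n)$, we obtain
$$\Big\|B^{(m)}-\Delta^{(m)}-\frac{\alpha^m\phi\phi'+\beta^m\psi\psi'}{n}\Big\|_F=\tilde O(\alpha^{m/2}).$$
Summing over $m\in L$ proves Proposition 2.6. ∎

### 4.2 Proof of Theorem 2.2

We treat the case $\beta^2>\alpha$. In the other case, omit every reference to $\psi$, $D_t$ and $X$.

*Moments.* Given generation $t$, the numbers of nodes of each spin in generation $t+1$ are independent Poisson variables. Their means have sum $\alpha S_t$ and difference $\beta D_t$. A centered $\mathrm{Poi}(\lambda)$ variable has $L^{2k}$ norm $O_k(\sqrt{1+\lambda})$.

So if $\|S_t\|_{L^k}=O(\alpha^t)$, then $S_{t+1}-\alpha S_t$ and $D_{t+1}-\beta D_t$ have $L^{2k}$ norm $O(\alpha^{t/2})$. The martingales $\alpha^{-t}S_t$ and $\beta^{-t}D_t$ then converge in $L^{2k}$. Starting from $k=1$ and doubling gives convergence in every $L^k$. In particular $\mathbf E[W\mid\sigma_o]=1$ and $\mathbf E[X\mid\sigma_o]=\sigma_o$.

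*Linear independence.* Condition on $\sigma_o=1$ and decompose the tree at the root. This writes $(W,X)$ as a sum of a $\mathrm{Poi}(\alpha)$ number of i.i.d. vectors. Since $a,b>0$, their common law is a mixture, with positive weights, of two laws with means $(1/\alpha,1/\beta)$ and $(1/\alpha,-1/\beta)$. Its support therefore contains two linearly independent vectors $\xi_1,\xi_2$.

It follows that the support of $(W,X)$ contains $\mathbb N\xi_1+\mathbb N\xi_2$. A polynomial that vanishes almost surely at $(W,X)$ vanishes on this set, and so is zero.

*Coupling.* Let $t=\lfloor\ell/10\rfloor$. The $t$-neighborhoods of two given nodes, with their spins, can be coupled with two independent copies of the first $t$ generations of the tree, with failure probability $O(n^{-1/10})$. This is the usual exploration argument [11, 12], which we recall.

By Markov's inequality, the two trees have at most $n^{1/5}$ nodes in total, except with probability $O(n^{-1/10})$. Condition on the spins. Each spin occurs $n/2+O(n^{3/5})$ times, except with superpolynomially small probability.

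Explore breadth first. While at most $n^{1/5}$ nodes have been found, the numbers of new neighbors of each spin are independent binomials. They are within total variation distance $O(n^{-2/5})$ of the required Poisson laws, and these errors add up to $O(n^{-1/5})$. A further edge among the discovered nodes has probability $O(n^{-3/5})$. This establishes the coupling.

When it succeeds, $(B^{(t)}e)_i$ and $(B^{(t)}\sigma)_i$ equal $S_t$ and $D_t$ in the tree of $i$.

*Law of large numbers.* Let $T$ be a power of $\log n$ that bounds the entries of $\phi$ and $\psi$ whp. Let $F_T$ be $F$ with its last two arguments truncated to $[-T,T]$. The supremum and the Lipschitz constant of $F_T$ are $\tilde O(1)$. By (14) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_iF(\sigma_i,\phi_i,\psi_i)=\frac1n\sum_iF_T\big(\sigma_i,\alpha^{-t}(B^{(t)}e)_i,\beta^{-t}(B^{(t)}\sigma)_i\big)+\tilde O\big(\alpha^{-t/2}+(\alpha/\beta^2)^{t/2}\big).$$
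The error tends to $0$ by (1). By the coupling, the average on the right has variance $o(1)$ and mean $\mathbf EF_T(\sigma_o,\alpha^{-t}S_t,\beta^{-t}D_t)+o(1)$. The martingales converge in every $L^k$, so this mean tends to $\mathbf EF(\sigma_o,W,X)$. ∎

## 5 Conclusions

Below the typical distance, path counts act spectrally like Poisson variables whose intensity matrix has rank at most two. Counting paths preserves that rank. A nonlinear function of the counts, such as the indicator that a path exists, brings in entrywise powers of the intensity. These powers point in new directions because the growth factor $W$ of a neighborhood is random. For the distance matrix, the first of them reaches the Ramanujan scale at $\alpha^\ell=n^{2/3}$.

Our results do not cover $\kappa\ge1$, where path counts are unbounded and the expansion (4) no longer terminates. We have also not located the transition at $\kappa=2/3$ within its logarithmic window.

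## Appendix A. Proof of Lemma 3.1

The encoding is a variant of the one in [11]. Two sequences have the same *pattern* if a permutation of the nodes maps one to the other. We first count the patterns of linked sequences whose union has excess $z$.

Name the nodes in order of appearance. Put $v=\log^2n$. For large $n$, this bounds both the number of nodes, which is at most $R(\ell+1)$, and the number of possible lengths.

The first path is determined by its length. For a later path, call a node or an edge *old* if it belongs to an earlier path. The path has at least one old node. Between its first and last old nodes, it consists of old edges and of *ears*. An ear is a subpath whose ends are old and whose edges and interior nodes are new. Each ear raises the excess by one, so there are at most $z$ ears.

The path is determined by the following data:

- its first and last old nodes, and the lengths of the parts before and after them, with at most $v^4$ choices;
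- the list of the ends and lengths of its ears, with at most $2v^{3z}$ choices;
- its route from the first to the last old node in the old graph enlarged by the ears, with at most $2^z$ choices.

The product of these bounds is at most $v^{5(z+1)}$. So there are at most $(\log n)^{10R(z+1)}$ patterns.

Fix a pattern with union $U$, and fix a spanning tree of $U$. Bound $\bar A$ by $2\alpha/n$ on the $z$ edges outside the tree. Then average over the spins, removing one leaf of the tree at a time. This gives $w(U)\le2^z(\alpha/n)^{|E(U)|}$.

At most $n^{|E(U)|+1-z}$ sequences have the given pattern. The condition $\Psi(U)\le\ell+s$ means that $|E(U)|\le s+\ell z$. So the pattern contributes at most
$$n\,\alpha^s\,(2\alpha^\ell/n)^z\le n\,\alpha^s\,(2n^{-\delta})^z .$$
Since $(\log n)^{10R}\le n^{\delta/3}$, the total is at most
$$n\,\alpha^s(\log n)^{10R}\sum_{z\ge z_0}(2n^{-2\delta/3})^z\le2(\log n)^{10R}\,n^{1-\delta z_0/2}\,\alpha^s .\qquad∎$$

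## Appendix B. Proof of Proposition 2.3

Let $V$ have columns $v_{pq}$, $(p,q)\in\mathcal J$, and let $C$ be the diagonal matrix with entries $c_{pq}\nu_{pq}$. By Theorem 2.2, every $v_{pq}$ has bounded norm, and the Gram matrix $G=V'V$ converges to a positive definite limit.

The nonzero terms of (3) outside $\mathcal J$ have exponent at most $\kappa/2$. Therefore
$$\|M-VCV'\|\le n^{o(1)}\alpha^{\ell/2}.$$
The bound is $\tilde O(\alpha^{\ell/2})$ if no exponent equals $\kappa/2$.

The nonzero eigenvalues of $VCV'$ are those of $G^{1/2}CG^{1/2}$. By Ostrowski's theorem [10, Theorem 4.5.9], these are the diagonal entries of $C$, each multiplied by a factor between the extreme eigenvalues of $G$. Weyl's inequality now gives (i) and the upper bounds in (iii).

For (ii), write $v=v_{pq}$, $\mu=c_{pq}\nu_{pq}$ and $\lambda=\lambda_{pq}$, and let $x$ be a unit eigenvector for $\lambda$. Let $V_1$ and $C_1$ be the parts of $V$ and $C$ that correspond to exponents larger than $\gamma_{pq}$. All other terms have smaller exponent, so
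$$\lambda x=V_1C_1V_1'x+\mu\,(v'x)\,v+o(|\mu|). \tag{15}$$

By (i), $|\lambda|=\Theta(|\mu|)$, and hence $|V_1C_1V_1'x|=O(|\mu|)$. The singular values of $V_1$ are bounded above and away from zero, and each diagonal entry of $C_1$ is much larger than $|\mu|$ in modulus. So $|V_1'x|=o(1)$. Equivalently, $x=\Pi x+o(1)$, where $\Pi$ projects onto the orthogonal complement of the columns of $V_1$.

Applying $\Pi$ to (15) gives
$$x=(\mu/\lambda)\,(v'x)\,\Pi v+o(1).$$
Convergence of $G$ shows that $\Pi v$ is within $o(1)$ of $\big(Q_{pq}(\phi_i,\psi_i)/\sqrt n\big)_i$, and that $|\Pi v|^2\to h_{pq}>0$. It follows that $x=\pm\Pi v/|\Pi v|+o(1)$. Then $v'x=\pm|\Pi v|+o(1)$, and so $\lambda/\mu\to h_{pq}$. ∎
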